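\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rev}{{\rm Rev}}
\newcommand{\opt}{{\rm OPT}}
\newcommand{\lin}{{\rm LIN}}

\title{The Price of a Fixed Share:\\ Linear Contracts in Private Market Investing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much an investor loses by paying an analyst a fixed share of the gross return instead of using the optimal limited liability contract, and how this loss grows with the number $m$ of investment options. Both parties are risk neutral, and returns are nonnegative and observed ex post. For two options, \citet{KL} bound the ratio of the investor's payoffs by $2$, with an argument that gives $m$ in general. We show that the worst case ratio depends on how the analyst learns. If she chooses the accuracy of one signal with $n$ values, then the worst case over all $m$ is exactly $2\sqrt n/(\sqrt n+1)$. In the model of Keppo and Li it is $4-2\sqrt2\approx1.17$. If she can choose any experiment at a cost that is convex in mutual information, the worst case is within an additive $3$ of $\ln\ln m$. Over all learning technologies it is exactly $1+\ln m$. The last two results allow any finite number of states.
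\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper studies the cost of the simplest way to pay for due diligence, which is to give the analyst a fixed share of whatever her recommendation returns. Our starting point is the model of \citet{KL}. A principal (an investment committee) chooses between a safe and a risky option, and an agent (an analyst) privately chooses the accuracy of a binary signal. Keppo and Li show that an optimal contract needs only three payment tiers. They also show that it earns at most twice as much as the best linear contract, while the ratio in their numerical example is about $1.09$.

Their factor of $2$ counts the options. With two options and nonnegative returns, full information can at most double the expected return, and with $m$ options the same reasoning gives a factor of $m$. Since a venture firm screens many candidates for each one that it funds, this raises a question. \emph{Does a fixed share really become more costly as the list of candidates grows, and if so, how fast?}

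We find that the worst case ratio, which we call the gap, can be bounded, doubly logarithmic, or logarithmic in $m$, according to the agent's learning technology. Throughout, both parties are risk neutral, returns and payments are nonnegative, and the principal's payoff is the gross return less the payment. There are three results.
\begin{enumerate}
\item[$(i)$] Suppose that the agent chooses the accuracy of a single signal with $n$ values, at an arbitrary cost. We find the exact worst case gap for every $m$ and $n$ (\cref{thm:accuracy}). It equals $2\sqrt n/(\sqrt n+1)$ once $m\ge\sqrt n$. The sharp constant in the model of Keppo and Li is thus $4-2\sqrt2$, while their bound of $2$ turns out to hold for any number of options.
\item[$(ii)$] Suppose that the agent can choose any experiment, at a cost that is convex in mutual information. Then the worst case gap, over all finite state spaces, is within $3$ of $\ln\ln m$ for every $m\ge2$ (\cref{thm:attention}). Linear contracts have no constant factor guarantee against a rationally inattentive agent, but their guarantee is exponentially better than the general theory of linear contracts suggests.
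\item[$(iii)$] Over all technologies and finite state spaces, the worst case gap is exactly $1+\ln m$ (\cref{thm:general}). This value is already approached when the agent has a choice between two signals of the kind in $(i)$. It is also approached when she screens many independent problems of that kind for one share of their total return.
\end{enumerate}

The three regimes differ in the rent that the \emph{optimal} contract must leave to the agent. In $(iii)$ this rent can be made negligible. In $(i)$ and $(ii)$ the agent can always add a little noise to her report, and deterring this is costly under every contract.

\subsection{Literature}
Our work draws on the study of simple contracts and on the study of contracts for information acquisition.

\paragraph{Simple versus optimal contracts.}
The closest result is Proposition~1 of \citet{KL}, discussed above. For general hidden action problems, \citet{DRT} give tight bounds on the gap of linear contracts, including a bound that is logarithmic in the range of expected rewards. In our setting this gives $O(\log m)$. Our \cref{lem:envelope} is a continuous form of their upper envelope argument, and the upper bound in \cref{thm:general} is a routine consequence of it. Our lower bounds use equal revenue constructions, as theirs do. The new difficulty is that the agent's actions are experiments, so she can also garble or invent her report. \citet{BBCS} bound the welfare loss from limited liability in terms of the number of effort levels and a likelihood ratio. Constant factor guarantees for linear contracts are known under sufficient uncertainty about the agent's cost \citep{ADLT} and for delegated data collection \citep{ABJH}. To our knowledge, the formula in \cref{thm:accuracy} and both bounds in \cref{thm:attention} are new.

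\paragraph{Contracts for information acquisition.}
The study of delegated expertise goes back to \citet{Lambert} and \citet{DS}. \citet{Carroll} shows that a variant of the linear contract is optimal for a principal who does not know the technology and maximizes her guarantee. In our comparison the principal knows the technology. For flexible learning, including the mutual information cost of \citet{Sims}, optimal contracts are studied by \citet{LW}, \citet{CR} and \citet{WZ}. These papers describe the form of the optimal contract and the distortions that limited liability causes, whereas we ask how much that contract gains over a fixed share. Our lower bound for mutual information uses a symmetric case of the logit rule of \citet{MM}, together with a bonus that rises with the return at a decreasing rate, as in \citet{LW}. Our construction for funds uses the insight of \citet{Laux} that bundling projects reduces limited liability rents.

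\section{Model}
\label{sec:model}
There is a finite set of states $\Theta$ with a full support prior $p$. The principal chooses one option from a set $A$ with $|A|\le m$, where $m\ge2$. One option is safe and returns $1$. In state $\theta$, the vector of returns $v\in\mathbb{R}_+^A$ is drawn from a distribution with finite support, and option $a$ has mean return $\mu(a,\theta)$. Let $\bar\mu(\theta)=\max_a\mu(a,\theta)$. The expected returns with no information and with full information are
\[
V_0=\max_a\E[\mu(a,\theta)]\qquad\text{and}\qquad \bar V=\E[\bar\mu(\theta)].
\]
Since $\bar\mu(\theta)\le\sum_a\mu(a,\theta)$, we have $\bar V\le mV_0$. We call these data an \emph{environment}.

An \emph{experiment} $\pi$ draws a signal $\sigma$ from a finite set with probability $\pi(\sigma|\theta)$, independently of $v$ given $\theta$. A \emph{technology} is a set of experiments with nonnegative costs that contains a free uninformative experiment. An \emph{instance} is an environment together with a technology. The agent's choice of experiment and her signal are private.

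\subsection{Contracts}
A contract consists of a finite set of reports, an option $a(r)$ that is taken after report $r$, and payments $S(r,v)\ge0$. As in \citet{KL}, payments may depend on the returns of declined options, and there is no cap on them.

A \emph{strategy} $s$ of the agent is an experiment and a possibly random rule that maps signals to reports. Let $V(s)$ be the expected return of the chosen option, $T(s)$ the expected payment, and $C(s)$ the cost. The payoffs of the agent and the principal are
\[
U(s)=T(s)-C(s)\qquad\text{and}\qquad \rev(s)=V(s)-T(s).
\]
A best response maximizes $U$. The maximum is nonnegative, and we call it the agent's \emph{rent}. Let $\opt$ be the supremum of $\rev$ over all contracts and best responses, so that ties are broken in the principal's favor.

Under the \emph{linear contract} with share $\alpha\in[0,1]$, the agent reports an option $a$, the principal takes it, and the payment is $\alpha v_a$. Let $\lin$ be the supremum of $\rev$ over linear contracts and best responses. The share $\alpha=0$ gives $\lin\ge V_0$. The \emph{gap} of an instance is $\opt/\lin$. The \emph{worst case gap} of a class of instances is the supremum of their gaps.

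\begin{assumption}[Existence]
The agent has a best response to every linear contract.
\end{assumption}
We maintain this assumption throughout. In each specific class below it follows from compactness when costs are continuous.

\section{The Gap of Linear Contracts}
\label{sec:gap}
We begin with the technology of \citet{KL}, extended to many states and signals. We then turn to flexible learning and to arbitrary technologies. All proofs are in the appendices.

\subsection{Choosing the Accuracy of One Signal}
\begin{definition}[Accuracy technology]
An accuracy technology with $n\ge2$ signals consists of a base experiment $\pi$ with $n$ signals and a cost function $c:[0,1]\to\mathbb{R}_+$ with $c(0)=0$. At cost $c(t)$ the agent obtains the experiment
\[
\pi_t(\sigma|\theta)=t\,\pi(\sigma|\theta)+(1-t)/n .
\]
\end{definition}
The model of Keppo and Li has two options, two states, a base experiment that reveals the state, and a convex cost. Their accuracy is $\gamma=(1+t)/2$.

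\begin{theorem}[One signal]\label{thm:accuracy}
Over instances with at most $m$ options and an accuracy technology with $n$ signals, the worst case gap is
\[
\begin{cases}
\dfrac{2\sqrt n}{\sqrt n+1} & \text{if } m\ge\sqrt n,\\[2ex]
\dfrac{2n-m-n/m}{n-1} & \text{if } m<\sqrt n .
\end{cases}
\]
It is unchanged if $c$ is required to be linear. In the model of \citet{KL}, the worst case gap is $4-2\sqrt2$, and it is attained.
\end{theorem}

To see where the formula comes from, normalize $\lin=1$ and suppose that the optimal contract buys an accuracy $t$ whose signal is worth $x>1$. No share below $1-1/x$ can induce this accuracy, since such a share would earn more than $1$. The optimal contract must therefore give strong incentives too: expected pay must rise by at least $(1-1/x)(x-1)$ as accuracy goes from $0$ to $t$. In addition, a signal of pure noise still collects at least a $1/n$ fraction of the pay. Hence the principal earns at most
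\[
x-\frac{n}{n-1}\cdot\frac{(x-1)^2}{x},
\]
which is largest at $x=\sqrt n$. More options make larger values of $x$ possible, but beyond $\sqrt n$ the payment for lucky guesses outweighs the gain. The argument uses neither convexity nor monotonicity of $c$.

\subsection{Rational Inattention}
We next let the agent decide what to learn as well as how much.

\begin{definition}[Attention technology]
In an attention technology every experiment is available. Its cost is $h(I(\theta;\sigma))$, where $I$ is mutual information in nats and $h:\mathbb{R}_+\to\mathbb{R}_+$ is convex and nondecreasing with $h(0)=0$.
\end{definition}

\begin{theorem}[Rational inattention]\label{thm:attention}
Let $G(m)$ be the worst case gap over instances with at most $m$ options, any finite number of states, and an attention technology. For every $m\ge2$,
\[
\ln\ln m-3\;\le\; G(m)\;\le\;\frac{3+\ln m}{1+\ln m}\,\ln(2+\ln m)\;\le\;\ln\ln m+3 .
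\]
The lower bound holds even if $h$ is required to be linear.
\end{theorem}

The upper bound rests on two observations.
\begin{enumerate}
\item \textbf{Responsive reports earn rent.} The agent can occasionally replace her report by an independent draw from its unconditional distribution. To deter this, the principal must leave her a rent that is at least proportional to how often her report departs substantially from that distribution.
\item \textbf{A good recommendation takes at most $\ln m$ nats.} The agent could instead name the best option with the same frequency, and otherwise guess. This captures the value of those departures, at a cost of at most about $\ln m$ times the rent.
\end{enumerate}
If the value were much larger than that cost, a linear contract would buy it. The range of values that matters is therefore of order $\ln m$ rather than $m$, and linear contracts lose the logarithm of this range.

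In the lower bound, exactly one deal is a winner, and the size of the win is random. The analyst's information cost of finding the winner does not depend on its size. A small share then pays for finding only the largest winners, while a large share gives away most of their return. A bonus that just covers the information cost, and grows slowly with the size of the win, avoids both problems. The bonus that we construct depends only on the return of the chosen deal, is nondecreasing in that return, and never exceeds it. This lower bound thus does not need declined deals to be observed.

\subsection{General Technologies and Funds}
\begin{definition}[Fund]
A fund consists of finitely many independent instances, called components, each with an accuracy technology. The agent chooses all accuracies at once, and the principal chooses one option in each component. Returns and costs add across components. A general contract may depend on all reports and returns, and a linear contract pays one share of the total return.
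\end{definition}

\begin{theorem}[General technologies]\label{thm:general}
The worst case gap is exactly $1+\ln m$ in each of the following classes:
\begin{enumerate}
\item[$(i)$] all instances with at most $m$ options;
\item[$(ii)$] instances with at most $m$ options whose technology is the union of two accuracy technologies with convex costs;
\item[$(iii)$] funds with any number of components, each with at most $m$ options.
\end{enumerate}
For $m=2$, part $(iii)$ holds even if every component is an instance of the model of \citet{KL}.
\end{theorem}

In both $(ii)$ and $(iii)$, the principal can make guessing unprofitable. With two signals, she pays for a detailed forecast that only the more thorough signal can support. In a fund, she pays only if every call is correct. So the worst case gap is about $1.17$ for one decision to invest or pass, and about $1.69$ for a large fund of such decisions. Both constructions use many states, which is necessary.

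\begin{proposition}\label{prop:states}
With $k\ge2$ states, any number of options and any technology, the gap is at most $k\ln k/(k-1)$. With two states it is at most $2\ln2\approx1.39$.
\end{proposition}

\section{Numerical Example}
\label{sec:example}
We describe an instance of the model of \citet{KL} that attains the gap $4-2\sqrt2$. The two states are equally likely. Let $\eta=2(\sqrt2-1)$ and fix a noise level $\delta\in[0,0.08]$. The risky option returns $1\pm\eta/(1-2\delta)$. The higher return has probability $1-\delta$ in the high state and $\delta$ in the low state, so the two means are $1\pm\eta$. The environment is symmetric and has monotone likelihood ratios. Accuracy $\gamma\in[\frac12,1]$ costs $(3\sqrt2-4)(\gamma-\frac12)$ and yields the expected return $1+\eta(\gamma-\frac12)$.

\paragraph{Contracts.}
Under a linear contract, the agent works only if $\alpha\ge(3\sqrt2-4)/\eta=1-1/\sqrt2$. The expected return is at most $\sqrt2$, so $\lin=1$. A threshold contract pays a bonus $B$ when the report agrees with the direction of the return. Truthful reporting then earns $B(\delta+(1-2\delta)\gamma)$, and no other reporting rule earns more. Hence $B=(3\sqrt2-4)/(1-2\delta)$ induces $\gamma=1$, and the principal earns
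\[
\sqrt2-(3\sqrt2-4)\,\frac{1-\delta}{1-2\delta}.
\]

\paragraph{Results.}
At $\delta=0$ this payoff is $4-2\sqrt2$. Small positive values of $\delta$ approach it with return distributions of full support. \Cref{tab:example} reports the payoffs, and \cref{tab:gaps} compares the three theorems.

\begin{table}[ht]
\caption{Payoffs in the example.}
\label{tab:example}
\centering\small
\begin{tabular}{lccccc}
\toprule
Contract & Parameter & Accuracy & Return & Payment & Net payoff\\
\midrule
Linear & $\alpha=0$ & 0.5 & 1.000 & 0.000 & 1.000\\
Linear & $\alpha=0.293$ & 1 & 1.414 & 0.414 & 1.000\\
Threshold, $\delta=0.05$ & $B=0.270$ & 1 & 1.414 & 0.256 & 1.158\\
Threshold, $\delta=0$ & $B=0.243$ & 1 & 1.414 & 0.243 & 1.172\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[ht]
\caption{Worst case gaps. The attention entry for $m=2$ uses \cref{thm:general}.}
\label{tab:gaps}
\centering\small
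\begin{tabular}{lcccc}
\toprule
Technology & $m=2$ & $m=10$ & $m=100$ & $m=10^6$\\
\midrule
Accuracy, with $n=m$ signals & 1.172 & 1.519 & 1.818 & 1.998\\
Attention & $\le1.70$ & $\le2.35$ & $\le2.57$ & $\le3.14$\\
Arbitrary & 1.693 & 3.303 & 5.605 & 14.816\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Interpretation.}
A fixed share does worst when due diligence is just expensive enough that buying it with equity brings the principal no gain. The example also shows that it matters how payoffs are measured. We compare gross payoffs, as Keppo and Li do. If $V_0$ were subtracted from both payoffs, the ratio in this example would be infinite.

\section{Conclusion}
The worst case gap of linear contracts stays below $2$ when the analyst chooses the accuracy of one signal. It is $\ln\ln m+O(1)$ when she pays a convex cost for mutual information, and it is $1+\ln m$ in general. We have not determined the additive constant in the second result. We have also not determined the exact gap for two states and an arbitrary technology, which our results place between $4-2\sqrt2$ and $2\ln2$.

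\paragraph{Managerial implications.}
Within the model, a long list of candidates is by itself a weak reason to move away from a fixed share. Tailored bonuses have the most room to help when the firm can tell diligence from luck, by checking detailed forecasts or by evaluating many calls together.

\appendix

\section{Proofs of the Upper Bounds}
\label{apx:upper}
In both appendices we write $L=\lin$ and $\psi(x)=x-1-\ln x\ge0$.

\subsection{One Signal}
\begin{proof}[Proof of the upper bound in \cref{thm:accuracy}]
Define
\begin{equation}\label{eq:Phi}
\Phi_n(x)=x-\frac{n}{n-1}\cdot\frac{(x-1)^2}{x}=\frac{2n-x-n/x}{n-1}.
\end{equation}
This function equals $1$ at $x=1$, increases up to $x=\sqrt n$, and decreases afterwards. The value stated in the theorem is $\Phi_n(\min\{m,\sqrt n\})$, its maximum on $[1,m]$.

Let $\hat V(\tau)$ be the expected return when the best option is chosen after each signal of $\pi_\tau$. It is a maximum of affine functions of $\tau$, and $\hat V(\tau)\ge\hat V(0)=V_0$. Hence $\hat V$ is convex and nondecreasing.

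Fix a contract and a best response with accuracy $t$, and let $x=\hat V(t)/L\le\bar V/V_0\le m$. If $x\le1$, then $\rev\le L$ and we are done. So assume $x>1$. Then $t>0$, and
\[
\Delta\triangleq\hat V(t)-V_0\ge(x-1)L>0 .
\]

\paragraph{The payment.}
Hold the agent's reporting rule fixed. The expected payment at accuracy $\tau$ is then an affine function $T_0+d\tau$. Since $t$ is optimal,
\begin{equation}\label{eq:slope}
c(t)-c(\tau)\le d\,(t-\tau)\qquad\text{for all }\tau\in[0,1].
\end{equation}
Taking $\tau=0$ shows that $d\ge0$. Payments are nonnegative and $\pi_1(\sigma|\theta)\le n\,\pi_0(\sigma|\theta)$, so $T_0+d\le nT_0$. The actual payment therefore satisfies
\begin{equation}\label{eq:pay}
T=T_0+dt\ge\frac{d}{n-1}+dt\ge\frac{n}{n-1}\,dt .
\end{equation}

\paragraph{Comparison with a linear contract.}
Consider a share $\alpha\le1$ with $\alpha>dt/\Delta$. For $\tau<t$, convexity of $\hat V$ and \eqref{eq:slope} give
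\[
\alpha\big(\hat V(t)-\hat V(\tau)\big)\ge\alpha\Delta\,\frac{t-\tau}{t}>d\,(t-\tau)\ge c(t)-c(\tau).
\]
Under this share the agent chooses an accuracy of at least $t$ and recommends optimally. Thus $L\ge(1-\alpha)\hat V(t)$, that is, $\alpha\ge1-1/x$. It follows that $dt/\Delta\ge1-1/x$. This conclusion is immediate if no such $\alpha$ exists, because then $dt/\Delta\ge1$.

We obtain $dt\ge L(x-1)^2/x$. Together with \eqref{eq:pay}, this gives $\rev\le xL-T\le L\,\Phi_n(x)$.
\end{proof}

\subsection{General Technologies}
\begin{lemma}\label{lem:envelope}
In any instance or fund, every strategy $s$ under any contract satisfies
\[
\alpha V(s)-C(s)\le L\ln\frac1{1-\alpha}\qquad\text{for all }\alpha\in[0,1).
\]
\end{lemma}
\begin{proof}
Let $W(\beta)$ be the agent's rent under the linear contract with share $\beta$. She can imitate $s$ by recommending $a(r)$ in place of each report $r$, so $\alpha V(s)-C(s)\le W(\alpha)$. The function $W$ is a maximum of affine functions with slopes in $[0,\bar V]$. It is therefore convex and Lipschitz, and $W(0)=0$. If $s_\beta$ is a best response to $\beta$, then $V(s_\beta)$ is a subgradient of $W$ at $\beta$, and $(1-\beta)V(s_\beta)\le L$. Hence $W'(\beta)\le L/(1-\beta)$ almost everywhere. Integrating from $0$ to $\alpha$ proves the claim.
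\end{proof}

\begin{proof}[Proof of the upper bound in \cref{thm:general}]
We have $\bar V\le mV_0\le mL$. This also holds for a fund, since $\bar V$ and $V_0$ add across components. Fix a contract and a best response. If $V\le L$, then $\rev\le L$. Otherwise let $\alpha=1-L/V$. Since $U\ge0$, \cref{lem:envelope} gives
\[
\rev\le V-C=L+(\alpha V-C)\le L+L\ln(V/L)\le L(1+\ln m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \cref{prop:states}]
Fix a contract and a best response, and let $P(r|\theta)$ be the induced distribution of reports. At no cost, the agent can draw her report from the distribution $\frac1k\sum_{\theta'}P(\cdot|\theta')$. In each state $\theta$, this gives each report $r$ a probability of at least $P(r|\theta)/k$. Hence $U\ge T/k$, or equivalently $C\le\alpha T$ for $\alpha=1-1/k$. By \cref{lem:envelope}, $\alpha\,\rev\le\alpha V-C\le L\ln k$.
\end{proof}

\subsection{Rational Inattention}
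\begin{proof}[Proof of the upper bounds in \cref{thm:attention}]
Set
\[
M=\ln m,\qquad \alpha=\frac{M+1}{M+2},\qquad K=\frac1\alpha\ln\frac1{1-\alpha}=\frac{\ln(M+2)}{\alpha}.
\]
By \cref{lem:envelope}, every strategy $s$ satisfies
\begin{equation}\label{eq:env}
V(s)\le KL+C(s)/\alpha .
\end{equation}

Fix a contract and a best response, with values $V,T,C,U$. Let $P(r|\theta)$ be the induced distribution of reports and $q(r)$ its average under the prior. We ignore reports with $q(r)=0$. Running the experiment $P$ and reporting its signal gives the same $V$ and $T$. By the data processing inequality it costs at most $C$, and by optimality it costs exactly $C$. So we may assume that this is the agent's strategy, and $C=h(I)$ with $I=I(\theta;r)$.

The main step is to show that
\begin{equation}\label{eq:key}
V\le2KL+\frac{M}{\alpha^2}\,U .
\end{equation}
If $C=0$, this follows from \eqref{eq:env}. So suppose that $C>0$. Then $I>0$, and we set $\lambda=C/I$. Since $h$ is convex with $h(0)=0$,
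\begin{equation}\label{eq:chord}
h(z)\le\lambda z\qquad\text{for }0\le z\le I .
\end{equation}

\paragraph{Step 1: A lower bound on the rent.}
Write $x_{r\theta}=P(r|\theta)/q(r)$ and $f(x)=x\ln x$. For $\epsilon\in(0,1)$, consider the deviation to the report distribution $(1-\epsilon)P(\cdot|\theta)+\epsilon q$. Its average is still $q$, so its mutual information is
\[
I_\epsilon=\sum_{\theta,r}p(\theta)q(r)\,f\big(x_{r\theta}+\epsilon(1-x_{r\theta})\big)\le(1-\epsilon)I .
\]
It earns at least $(1-\epsilon)T$, because payments are nonnegative. By \eqref{eq:chord} it costs at most $\lambda I_\epsilon$. Optimality gives $T-\lambda I\ge(1-\epsilon)T-\lambda I_\epsilon$, so
\[
T\ge\lambda\,\frac{I-I_\epsilon}{\epsilon}.
\]
Let $\epsilon\downarrow0$. If some $x_{r\theta}$ were zero, the right side would tend to infinity, so all of them are positive. Using $\sum_rq(r)(x_{r\theta}-1)=0$, we get
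\[
T\ge\lambda\sum_{\theta,r}p(\theta)q(r)(x_{r\theta}-1)\ln x_{r\theta}=\lambda\big(I+\E[J_\theta]\big),
\]
where
\[
J_\theta=-\sum_rq(r)\ln x_{r\theta}=\sum_rq(r)\,\psi(x_{r\theta}).
\]
Hence $U\ge\lambda\,\E[J_\theta]$. The quantity $\E[J_\theta]$ is the lautum information of \citet{PV}.

\paragraph{Step 2: Splitting the return.}
The inequality $\psi((1-\alpha)x)\ge0$ rearranges to $x\le K+\psi(x)/\alpha$. The expected return in state $\theta$ therefore satisfies
\[
\sum_rq(r)\,x_{r\theta}\,\mu(a(r),\theta)\le K\sum_rq(r)\,\mu(a(r),\theta)+\frac{J_\theta}{\alpha}\,\bar\mu(\theta).
\]
The left side is also at most $\bar\mu(\theta)$. So the inequality remains true with $J_\theta/\alpha$ replaced by $\tau_\theta=\min\{1,J_\theta/\alpha\}$. Each option has prior mean at most $V_0\le L$. Averaging over $\theta$, and using Step 1, we obtain
\begin{equation}\label{eq:split}
V\le KL+\E[\tau_\theta\,\bar\mu(\theta)]\qquad\text{and}\qquad\lambda\,\E[\tau_\theta]\le U/\alpha .
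\end{equation}

\paragraph{Step 3: A cheap strategy with a high return.}
Let $s'$ be the strategy that, in state $\theta$, recommends a best option with probability $\tau_\theta$ and a uniformly random option otherwise. Returns are nonnegative, so \eqref{eq:split} gives $V(s')\ge V-KL$. The mutual information $I'$ of $s'$ is at most the expected relative entropy of its recommendation in state $\theta$ with respect to the uniform distribution on $A$. By convexity of relative entropy, $I'\le M\,\E[\tau_\theta]$.

Let $s''$ be whichever of $s'$ and the original best response has the smaller mutual information. In either case $V(s'')\ge V-KL$. By \eqref{eq:chord} and \eqref{eq:split},
\[
C(s'')=h(\min\{I,I'\})\le\lambda I'\le MU/\alpha .
\]
Applying \eqref{eq:env} to $s''$ proves \eqref{eq:key}.

\paragraph{Step 4: The rent cancels.}
By \cref{lem:envelope} and \eqref{eq:key},
\begin{align*}
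\rev&=(\alpha V-C)+(1-\alpha)V-U\\
&\le L\ln(M+2)+2(1-\alpha)KL+\left(\frac{(1-\alpha)M}{\alpha^2}-1\right)U .
\end{align*}
Here $(1-\alpha)M/\alpha^2=M(M+2)/(M+1)^2<1$, and $(1-\alpha)K=\ln(M+2)/(M+1)$. Thus
\[
\frac{\rev}{L}\le\frac{M+3}{M+1}\ln(M+2)=\ln M+\ln\Big(1+\frac2M\Big)+\frac{2\ln(M+2)}{M+1}.
\]
The last two terms decrease in $M$, and their sum is below $2.6$ at $M=\ln2$. This proves both upper bounds.
\end{proof}

\section{Proofs of the Lower Bounds}
\label{apx:lower}

\subsection{Balanced Environments and Forecast Contracts}
The lower bounds in \cref{thm:accuracy,thm:general} use the same environments.

\begin{lemma}\label{lem:balanced}
Let $\Theta$ be partitioned into $k\ge2$ nonempty groups $\Theta_0,\dots,\Theta_{k-1}$, and let $H\in(1,k)$. There is an environment with options $0,\dots,k-1$ in which every option has prior mean $1$, option $a$ is best on $\Theta_a$, $\bar V=H$, and the realized returns reveal the state.
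\end{lemma}
\begin{proof}
Choose $\epsilon\in(0,1/k]$ with $(k-1)(1-\epsilon)>H-1$, and let $\eta=(H-1)/((k-1)(1-\epsilon))\in(0,1)$. Take a full support prior that gives probability $\epsilon$ to each $\Theta_a$ with $a\ge1$. Option $0$ is safe. For $a\ge1$ let
\[
\mu(a,\theta)=1-\eta+\frac\eta\epsilon\,\mathbf 1\{\theta\in\Theta_a\}.
\]
All prior means equal $1$, option $a$ is best on $\Theta_a$, and $\bar V=1+\eta(k-1)(1-\epsilon)=H$.

Let option $1$ return $\mu(1,\theta)\pm\delta_\theta$ with equal probabilities, where the $\delta_\theta$ are distinct positive numbers below $\min\{1-\eta,\eta/(2\epsilon)\}$. Let the other options return their means. The two possible values of $\mu(1,\theta)$ differ by $\eta/\epsilon$, so $v_1$ determines $\delta_\theta$ and hence $\theta$.
\end{proof}

We use two facts about these environments. First, if the base experiment of an accuracy technology reveals the group, then the best expected return at accuracy $t$ is
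\begin{equation}\label{eq:value}
\hat V(t)=1+t(H-1).
\end{equation}
Indeed, every decision rule earns $1$ on noise, and the best rule earns $H$ on the base signal.

Second, the principal can use the \emph{forecast contract} with scale $B$. The agent reports a state, and the principal takes the best option for that state. The agent is paid $B/p(\theta)$ if her report equals the true state $\theta$, and nothing otherwise. With an experiment $\pi$ and an optimal reporting rule, her expected pay is
\begin{equation}\label{eq:forecast}
B\sum_\sigma\max_\theta\pi(\sigma|\theta).
\end{equation}
If the base experiment reveals the cell of a partition of $\Theta$ into $j$ cells, then at accuracy $t$ this pay is $B(1+t(j-1))$.

\subsection{One Signal}
\begin{proof}[Proof of the lower bound in \cref{thm:accuracy}]
Apply \cref{lem:balanced} with $n$ states, $k=\min\{m,n\}$ groups, and any $H\in(1,k)$. Let the base experiment reveal the state, and let $c(t)=dt$ with $d=(H-1)^2/H$.

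By \eqref{eq:value}, a share $\alpha<1-1/H$ induces $t=0$. Any other share leaves the principal at most $(1-\alpha)H\le1$. Hence $\lin=1$.

Under the forecast contract with $B=d/(n-1)$, every accuracy gives the agent utility $B$. So $t=1$ with truthful reporting is a best response, and $\opt\ge H-nB=\Phi_n(H)$, with $\Phi_n$ as in \eqref{eq:Phi}. Letting $H$ tend to $\min\{m,\sqrt n\}$ matches the upper bound. The instance in \cref{sec:example} with $\delta=0$ attains the bound in the model of Keppo and Li.
\end{proof}

\subsection{Rational Inattention}
\begin{proof}[Proof of the lower bound in \cref{thm:attention}]
The gap is always at least $1$, so the claim is trivial for $m\le56$. Let $m\ge57$. There are $N=m-1$ risky deals, and we write $\ell=\ln(N-1)\ge4$. The cost is $\lambda I(\theta;\sigma)$, where $\lambda>0$ will be large.

\paragraph{The environment.}
Let $Y\ge2$ be a random variable with
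\[
\Pr[Y>u]=\frac{2(u-1)}{u^2}\qquad\text{for }u\ge2 .
\]
The right side decreases from $\frac12$ to $0$, so this defines a distribution with an atom at $2$. Let $Q$ be the distribution of $\lfloor\min\{Y,\ell/2\}\rfloor$. For $y$ in the support of $Q$, set
\[
X(y)=\frac{\ell^2}{\ell-y}\ge\ell+y .
\]
The state is a pair $(i,y)$ of independent variables. The winner $i$ is uniform on the $N$ deals. The size $y$ has probability $Z\,Q(y)/X(y)$, where $Z$ is a normalizing constant that does not depend on $\lambda$. Deal $i$ returns $1+\lambda X(y)$, and every other option returns $1$. For any function $g$ we then have
\begin{equation}\label{eq:tilt}
\E[X(y)g(y)]=Z\,\E_Q[g(y)].
\end{equation}

\paragraph{The agent's response.}
Suppose that the agent names a risky deal $r$, and is paid a constant plus $\lambda z(y)$ if $r=i$. Let $x_y=\Pr[r=i\mid y]$, and let ${\rm Ent}$ denote binary entropy. Data processing and Fano's inequality give
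\[
I(\theta;\sigma)\ge I(i;r\mid y)\ge\E\big[\ln N-{\rm Ent}(x_y)-(1-x_y)\ell\big].
\]
For any given values $x_y$, both inequalities are tight when $\sigma=r$ and errors are uniform over the other deals. So the agent maximizes $\E[(z(y)-\ell)x_y+{\rm Ent}(x_y)]$. By strict concavity, every best response has
\begin{equation}\label{eq:logit}
x_y=\phi(z(y)-\ell),\qquad\text{where }\phi(w)=\frac{e^w}{1+e^w}.
\end{equation}

\paragraph{Linear contracts.}
Under a share $\alpha>0$ the agent never recommends the safe option, because a uniformly random deal pays strictly more. Thus \eqref{eq:logit} applies with $z=\alpha X$, and by \eqref{eq:tilt} the expected return is
\[
1+\lambda Z\,\E_Q\big[\phi(\alpha X(y)-\ell)\big].
\]
For $\alpha=0$ the agent learns nothing. The same expression is then an upper bound, since $\phi(-\ell)=1/N$.

Put $b=(1-\alpha)\ell$. Then $\alpha X(y)-\ell=(y-b)X(y)/\ell$. Since $X(y)\ge\ell$, it follows that $\phi(\alpha X(y)-\ell)\le\min\{1,e^{y-b}\}$. For $b\ge2$,
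\begin{align*}
\E_Q\big[\min\{1,e^{y-b}\}\big]&\le\E\big[\min\{1,e^{Y-b}\}\big]=\int_{-\infty}^b e^{u-b}\Pr[Y>u]\,du\\
&=e^{2-b}+\left[\frac{2e^{u-b}}{u}\right]_{u=2}^{u=b}=\frac2b .
\end{align*}
So $b\,\E_Q[\min\{1,e^{y-b}\}]\le2$, and this is trivially true for $b<2$ as well. The principal keeps a fraction $1-\alpha=b/\ell$ of the return. Therefore
\begin{equation}\label{eq:linRI}
\lin\le1+\frac{2\lambda Z}{\ell}.
\end{equation}

\paragraph{A better contract.}
Ask the agent to name a risky deal, invest in it, and pay $\lambda z(y)$ with $z(y)=\ell+\ln y$ if it is the winner. Pay nothing otherwise. The winner's return reveals $y$, so this is a contract. By \eqref{eq:logit}, $x_y=y/(y+1)$. Moreover,
\[
1-\frac{z(y)}{X(y)}=1-\Big(1+\frac{\ln y}{\ell}\Big)\Big(1-\frac y\ell\Big)\ge\frac{y-\ln y}{\ell}.
\]
Using \eqref{eq:tilt} and $(y-\ln y)\frac{y}{y+1}\ge y-\ln y-1$, we get
\begin{equation}\label{eq:optRI}
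\opt\ge1+\lambda\,\E\big[(X(y)-z(y))\,x_y\big]\ge1+\frac{\lambda Z}{\ell}\,\E_Q[y-\ln y-1].
\end{equation}
The two expectations satisfy
\begin{align*}
\E_Q[y]&\ge\E[\min\{Y,\ell/2\}]-1=1+\int_2^{\ell/2}\frac{2(u-1)}{u^2}\,du\ge2\ln\frac\ell4,\\
\E_Q[\ln y]&\le\E[\ln Y]=\ln2+\int_2^\infty\frac{2(u-1)}{u^3}\,du=\ln2+\frac34 .
\end{align*}
Divide \eqref{eq:optRI} by \eqref{eq:linRI} and let $\lambda\to\infty$. This gives
\[
G(m)\ge\ln\ell-\tfrac52\ln2-\tfrac78>\ln\ell-2.61 .
\]
Finally, $\ln m\le\ell+1\le\frac54\ell$, so $\ln\ell\ge\ln\ln m-0.23$. Hence $G(m)\ge\ln\ln m-3$.
\end{proof}

\subsection{Two Signals and Funds}
\begin{proof}[Proof of the lower bounds in \cref{thm:general}]
Class $(ii)$ is contained in class $(i)$, so it suffices to treat $(ii)$ and $(iii)$. Fix $H\in(1,m)$. We show that the worst case gap in each class is at least $H-\psi(H)=1+\ln H$. The theorem follows by letting $H\to m$.

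\paragraph{Two signals.}
Apply \cref{lem:balanced} with $m$ groups and $n>m$ states. In the first accuracy technology, the base experiment reveals the group and the cost is $\psi(1+t(H-1))$. In the second, the base experiment reveals the state and the cost is $t\,\psi(H)$. Both costs are convex and increasing. By convexity of $\psi$, the second is at least the first at every $t$.

By \eqref{eq:value}, both technologies have the same value $x=1+t(H-1)$ at accuracy $t$. Under a share $\alpha<1$, the agent's utility from an experiment of value $x$ is at most $\alpha x-\psi(x)$, and the first technology attains this. The unique maximizer on $[1,H]$ is $x=\min\{H,1/(1-\alpha)\}$. So the principal earns at most $(1-\alpha)x\le1$, and $\lin=1$.

Now offer the forecast contract with $B=\psi(H)/(n-m)$. The first technology pays at most $Bm$. The second gives utility
\[
B(1+t(n-1))-t\,\psi(H)=B(1+t(m-1)),
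\]
which equals $Bm$ at $t=1$. Learning and reporting the state is therefore a best response. Thus $\opt\ge H-\frac{n}{n-m}\psi(H)$, and we let $n\to\infty$.

\paragraph{Funds.}
Take $k$ independent copies of the environment of \cref{lem:balanced} with $m$ states and $m$ groups. In each copy, the base experiment reveals the state. For $j=0,\dots,k$, let $x_j=1+(H-1)j/k$. In component $j\ge1$, accuracy $t_j$ costs $d_jt_j$, where
\[
d_j=(H-1)(1-1/x_j).
\]
For $m=2$, each component is an instance of the model of Keppo and Li. Let $D=\sum_{j=1}^kd_j$. As $k\to\infty$, the Riemann sum $D/k$ converges to $\int_1^H(1-1/x)\,dx=\psi(H)>0$.

Under a share $\alpha$, the agent's problem separates across components, and she works on component $j$ only if $\alpha\ge1-1/x_j$. Let $j\ge0$ be the largest index that satisfies this inequality. The total return is at most $k+j(H-1)=kx_j$, and $1-\alpha\le1/x_j$. Hence $\lin=k$.

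Fix $\delta>0$, and offer the forecast contract for the whole vector of states, with $Bm^k=(1+\delta)D$. By \eqref{eq:forecast}, the agent's utility under optimal reporting is
\[
B\prod_{j=1}^k\big(1+t_j(m-1)\big)-\sum_{j=1}^kd_jt_j .
\]
This is affine in each $t_j$, so it is maximized at a point of $\{0,1\}^k$. Relative to full accuracy everywhere, neglecting $u\ge1$ components lowers her pay by $(1+\delta)D(1-m^{-u})$. It lowers her cost by at most $\min\{D,u(H-1)\}$.

Choose $u_0$ with $(1+\delta)(1-2^{-u_0})\ge1$, and take $k$ large enough that $D/2\ge u_0(H-1)$. If $u\ge u_0$, the loss in pay is at least $D$. If $1\le u<u_0$, it is at least $D/2\ge u(H-1)$. So full accuracy with truthful reporting is a best response, and
\[
\frac{\opt}{\lin}\ge H-(1+\delta)\frac Dk .
\]
Letting $k\to\infty$ and then $\delta\to0$ gives $H-\psi(H)$.
\end{proof}

\end{document}
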